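\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\ba}{\mathbf a}
\newcommand{\SRF}{\mathrm{SRF}}

\title{Minimax super-resolution of positive point sources,\\
uniformly in the number of sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a known number $d$ of positive point sources on the
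line from Fourier data on $[-\Omega,\Omega]$ with noise bounded by $\epsilon$.
Liu and Ammari found the minimax rates for one tight cluster of $p$ nodes, with
constants that depend on $d$ and $p$. We prove two-sided error bounds for every
node and amplitude of every positive signal, with no assumption on the geometry,
at noise levels for which the signal is resolved. The bounds are expressed by the
inverse of a sinc Gram matrix. Their constants do not depend on $d$ if the
bandwidth in this matrix is changed by a fixed small fraction. Without that
change, the node bounds match up to a power of $d$. We then consider signals
with minimal separation $\Delta\le1/\Omega$ in which any $p+1$ nodes span a
length at least $L$, and put $\Xi=\cot(\pi\Omega\Delta/4)$. For amplitudes at
least $m$ and $\epsilon\lesssim m\,\Xi^{1-2p}$, the minimax errors are of order
$\frac{\epsilon}{m\Omega}\Xi^{2p-2}$ for the nodes and $\epsilon\,\Xi^{2p-1}$ for
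the amplitudes. The constants are independent of $d$ if $\Omega L\ge\lambda p$
with $\lambda>1$, and the threshold $\lambda=1$ cannot be lowered. If
$\Omega L\ge8p^3$, they are bounded by a fixed power of $p$, so that the
exponential growth in the cluster size is determined exactly in the whole
sub-Rayleigh range.
\end{abstract}

\section{Introduction}

Sparse super-resolution asks for the nodes $x_1<\dots<x_d$ and the amplitudes
$a_1,\dots,a_d$ of a signal
\[
F=\sum_{j=1}^d a_j\,\delta(x-x_j),\qquad
\mathcal F[F](s)=\sum_{j=1}^d a_je^{-2\pi isx_j},
\]
when only the low frequencies are observed. The data consist of a function $Y$
with
\begin{equation}\label{eq:data}
|Y(s)-\mathcal F[F](s)|\le\epsilon,\qquad |s|\le\Omega .
\end{equation}
Suppose that $p$ nodes form a nearly uniform cluster of spacing $\Delta$, that
the other nodes are well separated, and put $\SRF=(\Omega\Delta)^{-1}$. For
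$\epsilon\lesssim\SRF^{1-2p}$, Batenkov, Goldman and Yomdin \cite{BGY} proved
that the minimax errors in the cluster are of order
$\frac\epsilon\Omega\SRF^{2p-2}$ for the nodes and $\epsilon\,\SRF^{2p-1}$ for
complex amplitudes. Outside the cluster the orders are $\epsilon/\Omega$ and
$\epsilon$. Liu and Ammari \cite[Theorem 2.3]{LA} obtained the same orders for
positive amplitudes.

These theorems concern a fixed number of sources. The constants in the rates, the
admissible noise, the required separation and the admissible width of the cluster
all depend on $d$ and $p$. They do not tell us whether a close pair can be
resolved in a scene with many other sources, or how much accuracy is lost with
each additional source in a cluster. This paper answers both questions.

\subsection{Main contribution}

Our first result applies to an arbitrary positive signal. Let
$\sinc x=\sin(\pi x)/(\pi x)$ and
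\begin{equation}\label{eq:K}
S_\beta=\big(\sinc(\beta(x_k-x_l))\big)_{k,l=1}^d,\qquad
K_j(\beta)=(S_\beta^{-1})_{jj}.
\end{equation}
Thus $S_\Omega$ is the normalized Gram matrix of the exponentials on \emph{half}
of the observed band. Theorems \ref{thm:upper} and \ref{thm:lower} show that, for
$0<\sigma\le\frac12$ and $\epsilon$ below an explicit threshold, the uncertainty
in the node $x_j$ lies between
\[
\sigma^{C}\frac{\epsilon}{\Omega a_j}K_j\big((1+\sigma)\Omega\big)
\qquad\text{and}\qquad
\sigma^{-C}\frac{\epsilon}{\Omega a_j}K_j\big((1-\sigma)\Omega\big),
\]
where $C$ is an absolute constant. There are corresponding bounds for the
amplitudes and for the noise threshold. These involve in addition the largest
number of nodes in an interval of length $1/\Omega$, but not $d$.

Our second result, Theorem \ref{thm:minimax}, strengthens the minimax theorem of
\cite{LA}. It concerns signals with separation $\Delta\le1/\Omega$ in which any
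$p+1$ nodes span a length at least $L$. Any number of clusters is allowed, and a
cluster may be irregular or much wider than $1/\Omega$. In the small-noise range
stated there, we prove the following.
\begin{itemize}
\item If $\Omega L\ge\lambda p$ with $\lambda>1$, the four rates of \cite{LA}
hold with constants that depend only on $p$ and $\lambda$.
\item If $\Omega L\le\lambda p$ and $\Omega\Delta\le\lambda$ with $\lambda<1$,
the noise amplification grows exponentially in $d$.
\item If $\Omega L\ge8p^3$, the four rates hold up to factors $p^{\pm C}$,
provided $\SRF$ is replaced by
\[
\Xi=\cot\frac{\pi}{4\,\SRF}.
\]
\end{itemize}
Since $\Xi\sim\frac4\pi\SRF$ for large $\SRF$, rates written as powers of $\SRF$
necessarily have constants that are exponential in $p$.

The lower bounds of \cite{BGY,LA} match the moments of a cluster and expand the
Fourier transform in a Taylor series, which requires a short cluster. We argue by
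duality instead. The main step is Lemma \ref{lem:root}: a real bandlimited
function with double zeros at the nodes has an approximate square root of about
half the bandwidth, even if it changes sign, and the loss does not depend on the
number of zeros.

We assume throughout that $d$ is known. We do not treat unresolved signals or the
critical value $\lambda=1$, and we do not propose an efficient algorithm. Neither
the exponent $C$ nor the bound $8p^3$ is claimed to be optimal.

\subsection{Related work and discussion}

Conditions that limit the number of nodes per interval go back to Donoho
\cite{Don}, who studied sources on a grid; see also \cite{DN} and, in higher
dimensions, \cite{DB}. For positive sources on a grid, Morgenshtern and Cand\`es
\cite{MC} and Morgenshtern \cite{Mor} proved stability under such conditions. We
use their idea of splitting the nodes into separated subsets and multiplying the
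associated interpolants. For separated sources off the grid, Moitra \cite{Moi}
identified the transition between stable and exponentially unstable recovery; see
also \cite{HK}. Theorem \ref{thm:minimax} locates this transition in the presence
of clusters.

The works closest to ours are \cite{BGY,LA}. Several clusters are treated in the
analysis of Prony's method in \cite{KDB}. For discrete samples, Huang and Liu
\cite[Theorem 2.1]{HL} recently bounded the node error of ESPRIT for clumps more
than $5p/\Omega$ apart. In our notation their bound contains the factor
$d^2p\,6^p(5p\,\SRF/2)^{2p-2}$. It is algorithmic and, for fixed $d$ and $p$,
allows noise of the larger order $\SRF^{2-2p}$, but it is neither uniform in $d$
nor sharp in $p$. Bayes risks for a fixed number of sources with random phases
are determined in \cite{WLJC}.

The numbers $K_j$ belong to the linear problem in which the nodes are known. That
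problem has a large literature \cite{LL,KN,BG,Li,CLZ}, where products of inverse
distances and density conditions are familiar. For equispaced nodes $S_\beta$ is
the prolate matrix, and the base $\Xi$ comes from Slepian's asymptotics
\cite{Sle}. Shah and Urschel \cite{SU} use logarithmic potentials to obtain exact
exponential rates for square Vandermonde matrices. We prove the estimates of
$K_j$ that we need and regard them as auxiliary. Our contribution is the
two-sided, nodewise reduction of the nonlinear problem to these numbers,
uniformly in $d$, and the resulting minimax theorem. In the upper bound we use a
form of the matrix pencil \cite{HS}, together with test functions that
interpolate on the nodes of both signals, a device known from moment comparison
\cite{WY}.

\subsection{Organization of the paper}

Section \ref{sec:main} states the results and deduces the minimax theorem.
Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds for
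an arbitrary signal. Section \ref{sec:K} contains the estimates of $K_j$.

\section{Minimax bounds for the nodes and amplitudes}\label{sec:main}

\subsection{Notation and preliminaries}

As in \cite{LA}, $\mathcal P_d$ is the set of signals $F=(\ba,\bx)$ with
$\ba\in\mathbb C^d$ and $x_1<\dots<x_d$, and $\mathcal P_d^+$ is the subset with
positive amplitudes. The letter $C$ denotes absolute constants, which may change
from line to line. Since $\sigma\le\frac12$, constant factors can be absorbed in
$\sigma^{-C}$, and likewise in $p^C$ when $p\ge2$.

\begin{defi}
The error sets of $F$ are
\[
E_{\epsilon}(F)=\Big\{F'\in\mathcal P_d:\
\max_{|s|\le\Omega}|\mathcal F[F'](s)-\mathcal F[F](s)|\le\epsilon\Big\},
\qquad E^+_\epsilon(F)=E_\epsilon(F)\cap\mathcal P_d^+ .
\]
We write $E^{+,\bx,j}_\epsilon(F)$ and $E^{+,\ba,j}_\epsilon(F)$ for the sets of
values of $x_j'$ and $a_j'$ as $F'=(\ba',\bx')$ ranges over $E_\epsilon^+(F)$.
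\end{defi}

\begin{defi}
For a class $U$ of signals, the minimax error of the $j$-th node is
\[
\mathcal E^{\bx,j}(\epsilon,U)=\inf_{\hat x}\ \sup_{F\in U}\
\sup_{Y\text{ satisfying }\eqref{eq:data}}|\hat x(Y)-x_j|,
\]
where $\hat x$ is any function of the data. The error
$\mathcal E^{\ba,j}(\epsilon,U)$ is defined in the same way with $a_j$.
\end{defi}

We use two standard facts of optimal recovery. An estimator that selects any
member of $U$ consistent with the data returns an element of $E_{2\epsilon}(F)$.
Conversely, the data $\mathcal F[F]$ are consistent with every element of
$E_\epsilon^+(F)$, so
\begin{equation}\label{eq:twopoint}
E^+_\epsilon(F)\subset U\quad\Longrightarrow\quad
\mathcal E^{\bx,j}(\epsilon,U)\ge\tfrac12\diam E^{+,\bx,j}_\epsilon(F),\quad
\mathcal E^{\ba,j}(\epsilon,U)\ge\tfrac12\diam E^{+,\ba,j}_\epsilon(F).
\end{equation}
In particular, our results remain valid if estimators must take values in $U$, as
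they do in \cite{LA}.

Let $N$ be the largest number of nodes of $F$ in a closed interval of length
$1/\Omega$. Put
\[
\gamma_j=\min\Big\{1,\ \Omega\min_{k\ne j}|x_k-x_j|\Big\},\qquad
b_j=\sum_{k:\ 0<\Omega|x_k-x_j|\le1}\frac1{\Omega(x_j-x_k)},\qquad
K_j^\pm=K_j\big((1\pm\sigma)\Omega\big).
\]
Note that $|b_j|\le2N/\gamma_j$. For $0<r\le1$ define the box
\[
\mathcal B_r(F)=\Big\{F'\in\mathcal P_d:\
\Omega|x_k'-x_k|\le\frac{r\gamma_k}{100N},\quad
|a_k'-a_k|\le\frac{|a_k|}3\quad\text{for all }k\Big\}.
\]
We say that $F$ is \emph{resolved} when its error set lies in such a box.

\subsection{Estimates for arbitrary configurations}

The upper bound does not need positivity.

\begin{thm}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ with the following property. Let
$F\in\mathcal P_d$ have nonzero amplitudes, and let $0<\sigma\le\frac12$ and
$0<r\le1$.
\begin{enumerate}
\item[(a)] We have $E_\epsilon(F)\subset\mathcal B_r(F)$ whenever
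\begin{equation}\label{eq:noise}
\epsilon\le\frac{r\sigma^{C}}{N^2}\min_k\frac{|a_k|\gamma_k}{K_k^-}.
\end{equation}
\item[(b)] For every $\epsilon>0$, every
$F'\in E_\epsilon(F)\cap\mathcal B_r(F)$ and every $j$,
\[
|x_j'-x_j|\le\sigma^{-C}\frac{\epsilon K_j^-}{\Omega|a_j|},\qquad
|a_j'-a_j|\le\sigma^{-C}\epsilon K_j^-\Big(N+|b_j|+\frac r{\gamma_j}\Big).
\]
\end{enumerate}
\end{thm}

The lower bound uses only positive competitors. It holds for every signal and
every index, whereas \cite[Theorem 2.2]{LA} provides one signal and, within the
cluster, one index for each estimate.

\begin{thm}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let
$F\in\mathcal P_d^+$, $0<\sigma\le\frac12$ and $0<r\le1$. Suppose that
$E_\epsilon^+(F)\subset\mathcal B_r(F)$, as is the case under \eqref{eq:noise}.
Then, for every $j$,
\[
\diam E_\epsilon^{+,\bx,j}(F)\ge\sigma^{C}\frac{\epsilon K_j^+}{\Omega a_j},
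\qquad
\diam E_\epsilon^{+,\ba,j}(F)\ge\sigma^{C}\epsilon K_j^+
\max\Big\{1,\frac{|b_j|-r/\gamma_j}{N}\Big\}.
\]
\end{thm}

Comparing the first inequality with the width of the box shows that the inclusion
$E_\epsilon^+(F)\subset\mathcal B_r(F)$ forces
\[
\epsilon\le\frac{r\sigma^{-C}}N\min_k\frac{a_k\gamma_k}{K_k^+}.
\]
So \eqref{eq:noise} is necessary, up to a factor $N\sigma^{-C}$ and the change of
bandwidth. The two amplitude bounds agree to the same precision when
$r\le\gamma_j\max\{1,|b_j|/2\}$.

The next proposition evaluates $K_j^\pm$. We write
\[
\Pi_j=\prod_{k\ne j}\min\{1,\Omega|x_k-x_j|\}^{-2},\qquad
\Xi=\cot\frac{\pi\Omega\Delta}4 .
\]

\begin{prop}\label{prop:K}
\begin{enumerate}
\item[(a)] If $d\ge2$ and $\sigma=d^{-2}$, then
$C^{-1}K_j(\Omega)\le K_j^\pm\le CK_j(\Omega)$.
\item[(b)] Let $p\ge1$, $\lambda>1$ and $\sigma\le\frac14(1-1/\lambda)$. If
$\Omega(x_{k+p}-x_k)\ge\lambda p$ for all $k\le d-p$, then
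$A^{-1}\Pi_j\le K_j^\pm\le A\Pi_j$, where $A$ depends only on $p$ and $\lambda$.
\item[(c)] Let $p\ge2$, $\sigma=1/(4p)$, $\Omega\Delta\le1$ and
$\Omega L\ge8p^3$. If the nodes are $\Delta$-separated and $x_{k+p}-x_k\ge L$ for
all $k\le d-p$, then $K_j^-\le p^C\,\Xi^{2p-2}$. If moreover $x_j$ is at distance
at least $L$ from the other nodes, then $K_j^-\le p^C$.
\item[(d)] Suppose that $p\ge2$ of the nodes form an arithmetic progression of
step $\Delta'$, and that $\beta\Delta'\le1$. Then some node $x_j$ of the
progression, other than its midpoint, satisfies
$K_j(\beta)\ge(4p)^{-2}\cot^{2p-2}(\pi\beta\Delta'/4)$.
\end{enumerate}
\end{prop}

Inserting (a) and (b) in the two theorems with $r=1$, and using $N\le d$ and
$N\le p$ respectively, gives the following.

\begin{cor}
Let $F\in\mathcal P_d^+$ with $d\ge2$.
\begin{enumerate}
\item[(a)] If $\epsilon\le d^{-C}\min_ka_k\gamma_k/K_k(\Omega)$, then for every
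$j$
\[
d^{-C}\frac{\epsilon K_j(\Omega)}{\Omega a_j}\le
\diam E_\epsilon^{+,\bx,j}(F)\le d^{C}\frac{\epsilon K_j(\Omega)}{\Omega a_j}.
\]
\item[(b)] Suppose that $\Omega(x_{k+p}-x_k)\ge\lambda p$ for all $k\le d-p$,
with $\lambda>1$. There is $A=A(p,\lambda)$ such that, for
$\epsilon\le A^{-1}\min_ka_k\gamma_k/\Pi_k$ and every $j$,
\[
A^{-1}\frac{\epsilon\,\Pi_j}{\Omega a_j}\le
\diam E_\epsilon^{+,\bx,j}(F)\le A\frac{\epsilon\,\Pi_j}{\Omega a_j}.
\]
\end{enumerate}
\end{cor}

\subsection{Uniform estimates of the minimax error}

\begin{defi}
For $2\le p\le d$ and $\Delta,L,m>0$, let $U=U(d,p,\Delta,L,m)$ be the set of
$F\in\mathcal P_d^+$ such that
\[
a_k\ge m,\qquad x_{k+1}-x_k\ge\Delta,\qquad x_{k+p}-x_k\ge L
\]
whenever the indices lie in $\{1,\dots,d\}$. Let $U_j\subset U$ consist of the
signals in which $x_j$ is a non-cluster node, that is, $|x_k-x_j|\ge L$ for all
$k\ne j$.
\end{defi}

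When $p=d$ the condition involving $L$ in the definition of $U$ is empty. We
write $X\asymp_AX'$ for $A^{-1}X'\le X\le AX'$.

\begin{thm}\label{thm:minimax}
Let $2\le p\le d$ and $\Omega\Delta\le1$. Assume one of the following:
\begin{enumerate}
\item[(i)] $\Omega L\ge8p^3$, and $A=p^C$ with a sufficiently large absolute
constant $C$;
\item[(ii)] $\Omega L\ge\lambda p$ with $\lambda>1$, and $A$ is a sufficiently
large constant depending only on $p$ and $\lambda$.
\end{enumerate}
Then, for $0<\epsilon\le A^{-1}m\,\Xi^{1-2p}$,
\begin{equation}\label{eq:cluster}
\max_j\mathcal E^{\bx,j}(\epsilon,U)\asymp_A\frac{\epsilon}{m\Omega}\,\Xi^{2p-2},
\qquad
\max_j\mathcal E^{\ba,j}(\epsilon,U)\asymp_A\epsilon\,\Xi^{2p-1},
\end{equation}
and, for every $j$,
\begin{equation}\label{eq:noncluster}
\mathcal E^{\bx,j}(\epsilon,U_j)\asymp_A\frac\epsilon{m\Omega},\qquad
\mathcal E^{\ba,j}(\epsilon,U_j)\asymp_A\epsilon .
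\end{equation}
If instead $\Omega L\le\lambda p$ and $\Omega\Delta\le\lambda$ with $\lambda<1$,
then for all sufficiently small $\epsilon$, depending on $d$, $\lambda$ and $m$,
\begin{equation}\label{eq:super}
\max_j\mathcal E^{\bx,j}(\epsilon,U)\ge
d^{-C}\frac\epsilon{m\Omega}\cot^{2d-2}\frac{\pi\lambda}4 .
\end{equation}
\end{thm}

\begin{proof}
Rescale so that $\Omega=1$. We have $1/\Delta\le\Xi\le4/(\pi\Delta)$. Also
\begin{equation}\label{eq:cot}
\cot\frac{\pi\theta_1}4\le\Big(\frac{\theta_2}{\theta_1}\Big)^{\pi/2}
\cot\frac{\pi\theta_2}4,\qquad 0<\theta_1\le\theta_2\le1,
\end{equation}
because
$-\theta\frac{d}{d\theta}\log\cot\frac{\pi\theta}4
=\frac{\pi\theta/2}{\sin(\pi\theta/2)}\le\frac\pi2$.
Take $r=1/(2p)$. Take $\sigma=1/(4p)$ in case (i) and
$\sigma=\min\{1/(4p),(1-1/\lambda)/4\}$ in case (ii).

\medskip\noindent\textbf{Upper bound.}
Let $F\in U$. Since $L>2$, an interval of length $2$ contains at most $p$ nodes.
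Hence $N\le p$, $\gamma_j\ge\Delta$ and $\Pi_j\le\Xi^{2p-2}$. By Proposition
\ref{prop:K}(b),(c), we have $K_j^-\le A_0\Xi^{2p-2}$ on $U$ and $K_j^-\le A_0$
on $U_j$, where $A_0=p^C$ in case (i) and $A_0=A_0(p,\lambda)$ in case (ii). For
$A$ large enough, \eqref{eq:noise} therefore holds throughout $U$ with
$2\epsilon$ in place of $\epsilon$. The factor $N+|b_j|+r/\gamma_j$ is at most
$4p\,\Xi$ on $U$ and at most $p+1$ on $U_j$. Theorem \ref{thm:upper} gives all
four upper bounds.

\medskip\noindent\textbf{Lower bound.}
Let $F$ have all amplitudes equal to $3m/2$, let $p$ consecutive nodes have
spacing $\Delta'=(1+1/p)\Delta$, and let all other gaps equal $3L/2$. Within
$\mathcal B_r(F)$ the short gaps remain at least
$(1-\frac1{100p})\Delta'\ge\Delta$, the long gaps remain at least $L$, and
positive amplitudes remain in $[m,2m]$. Thus
\[
E_\epsilon^+(F)\subset\mathcal B_r(F)\cap\mathcal P_d^+\subset U,
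\]
and Theorem \ref{thm:lower} and \eqref{eq:twopoint} apply.

If $(1+\sigma)\Delta'\le1$, choose $j$ by Proposition \ref{prop:K}(d) with
$\beta=1+\sigma$. Then \eqref{eq:cot} gives $K_j^+\ge p^{-C}\Xi^{2p-2}$.
Otherwise \eqref{eq:cot} with $\theta_2=1$ gives $\Xi^{2p-2}\le C$, and the same
bound holds for every $j$ because $K_j^+\ge1$. This proves the node bound in
\eqref{eq:cluster}.

If $p\Delta'>1$, then $\Xi\le2/\Delta'<2p$, and the amplitude bound follows as
well. If $p\Delta'\le1$, then $x_j$ was chosen off the midpoint, and the sum
$b_j$ runs over exactly the other $p-1$ nodes of the progression. After symmetric
terms cancel, at least one term remains, and all remaining terms have the same
sign. Thus $|b_j|\ge1/(p\Delta')$. As $\gamma_j=\Delta'$,
\[
\frac{|b_j|-r/\gamma_j}N\ge\frac1{2p^2\Delta'}\ge\frac\Xi{4p^2},
\]
which completes the proof of \eqref{eq:cluster}. For \eqref{eq:noncluster}, take
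all gaps equal to $3L/2$ and use $K_j^+\ge1$.

Finally, under the hypotheses of \eqref{eq:super}, the class $U$ contains
$U(d,d,\lambda,8d^3,m)$. Case (i) for this subclass gives \eqref{eq:super}.
\end{proof}

\begin{rem}
In \cite[Theorem 2.3]{LA} the distances within the cluster lie in $[\tau h,h]$,
the other distances lie in $[\eta T,T]$, and the amplitudes lie in $[m,M]$, with
$\tau<\frac1{2(p-1)}$ and $\eta<\frac1{2d}$. Suppose that $h\le\eta T$ and
$M\ge2m$. This class is contained in $U(d,p,\tau h,\eta T,m)$. Under the
hypotheses (i) or (ii), with $\Delta=\tau h\le1/\Omega$ and $L=\eta T$, it also
contains the set $\mathcal B_r(F)\cap\mathcal P_d^+$ used above: in that set the
cluster has diameter less than $h$, and the whole signal has diameter at most
$\frac32d\eta T<T$. Hence \eqref{eq:cluster} holds for the class of \cite{LA}
itself, and \eqref{eq:noncluster} holds for its non-cluster nodes.
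\end{rem}

\begin{rem}
Theorem \ref{thm:minimax} remains true for complex amplitudes with $|a_k|\ge m$.
The proof of the upper bound is unchanged, and the class is larger. So the
conclusion of \cite{LA} that positivity does not improve the rates holds
uniformly in $d$.
\end{rem}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\subsection{Normalization}

Replacing $x_k$ by $\Omega x_k$, we assume from now on that $\Omega=1$, and we
put $r_k=r\gamma_k/(100N)$. Let $B_\beta$ and $PW_\beta$ be the spaces of entire
functions of exponential type at most $\pi\beta$ that are respectively bounded
and square integrable on $\R$. Norms are taken on $\R$. An entire function is
called real if it is real on $\R$. We use the following classical facts
\cite{Boas}.
\begin{itemize}
\item For $f\in B_\beta$ we have $|f(z)|\le\|f\|_\infty e^{\pi\beta|\Im z|}$ and
Bernstein's inequality $\|f'\|_\infty\le\pi\beta\|f\|_\infty$.
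\item $PW_\beta$ consists of the $L^2$ functions with spectrum in
$[-\beta/2,\beta/2]$, and $\|f\|_\infty^2\le\beta\|f\|_2^2$ there. A function of
type at most $\pi\beta$ that is square integrable on $\Im z=1$ lies in
$PW_\beta$, with $\|f\|_2\le e^{\pi\beta}\|f(\cdot+i)\|_2$.
\item (Fej\'er--Riesz--Akhiezer) An entire function of type at most $2\pi\beta$
that is nonnegative and integrable on $\R$ equals $|f|^2$ on $\R$ for some
$f\in PW_\beta$.
\end{itemize}
Since $\sinc(\beta(x-y))$ is the reproducing kernel of $PW_\beta$ for the squared
norm $\beta\|f\|_2^2$,
\begin{equation}\label{eq:dual}
K_j(\beta)=\min_{\substack{f\in PW_\beta\\ f(x_k)=\delta_{jk}}}\beta\|f\|_2^2
=\max_{c\ne0}\frac{\beta|c_j|^2}
{\int_{-\beta/2}^{\beta/2}|\sum_kc_ke^{2\pi isx_k}|^2\,ds}.
\end{equation}
The minimizer is real and satisfies $1\le\|f\|_\infty^2\le K_j(\beta)$. Fourier
inversion and the Cauchy--Schwarz inequality give
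\begin{equation}\label{eq:test}
\Big|\int g\,d(F'-F)\Big|\le\sqrt2\,\epsilon\|g\|_2,\qquad
g\in PW_2,\quad F'\in E_\epsilon(F).
\end{equation}
To remove polynomial growth we use the window $\psi(z)=\sinc^q(\sigma z/q)$,
where $q$ is a sufficiently large absolute integer. It has type $\pi\sigma$, and
\[
\psi(0)=1,\qquad |\psi(z)|\le C\sigma^{-q}(1+|z|)^{-q}\quad(|\Im z|\le2).
\]

\subsection{Auxiliary lemmas}

Fix $j$ and translate so that $x_j=0$. Let $J=\{k:0<|x_k|\le1\}$ and
$J'=\{k:|x_k|>1\}$, so that $|J|\le2N$. For families
$\mathbf v=(v_k)_{k\ne j}$ and $\mathbf w=(w_k)_{k\ne j}$ put
\[
R_{\mathbf v,\mathbf w}(z)=\prod_{k\in J}\frac{z-w_k}{z-v_k}\
\prod_{k\in J'}\frac{1-z/w_k}{1-z/v_k}.
\]
Multiplication by $R_{\mathbf v,\mathbf w}$ moves zeros from $\mathbf v$ to
$\mathbf w$ without changing the exponential type. The next lemma shows that the
cost does not depend on how many zeros are moved.

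\begin{lem}\label{lem:move}
For $|\Im z|\ge\frac12$ we have
\begin{equation}\label{eq:sum}
\sum_{k\in J'}\frac{|z|}{|x_k|\,|z-x_k|}\le CN\log(2+|z|).
\end{equation}
If $v_k,w_k\in\mathbb C$ lie within $1/(4N)$ of $x_k$ for all $k\ne j$, then
$|R_{\mathbf v,\mathbf w}(z)|\le(2+|z|)^C$ for these $z$.
\end{lem}

\begin{proof}
A term of \eqref{eq:sum} is at most $|x_k|^{-1}+|z-x_k|^{-1}$, and it is at most
$2|z|/x_k^2$ when $|x_k|>2|z|$. Summing over unit intervals, each of which
contains at most $N$ nodes, gives \eqref{eq:sum}.

We have $|z-v_k|\ge\frac12|z-x_k|\ge\frac14$, so each factor with $k\in J$ has
modulus at most $1+2/N$. For $k\in J'$ we have $|w_k|\ge\frac12|x_k|$ and
\[
\Big|\frac{1-z/w_k}{1-z/v_k}\Big|
=\Big|1+\frac{z(w_k-v_k)}{w_k(v_k-z)}\Big|
\le1+\frac2N\,\frac{|z|}{|x_k|\,|z-x_k|}.
\]
Multiply these bounds and use \eqref{eq:sum}.
\end{proof}

\begin{lem}\label{lem:near}
If real numbers $v_k$ satisfy $|v_k-x_k|\le r_k+r_j$ for $k\in J$, then
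\[
\frac9{10}\le\prod_{k\in J}\frac{v_k}{x_k}\le\frac{11}{10},\qquad
\Big|b_j+\sum_{k\in J}\frac1{v_k}\Big|\le\frac r{\gamma_j}.
\]
\end{lem}

\begin{proof}
Since $\gamma_j,\gamma_k\le|x_k|$, we have $|v_k/x_k-1|\le r/(50N)$. Hence
$|1/v_k-1/x_k|\le r/(49N\gamma_j)$. Now use $|J|\le2N$ and
$b_j=-\sum_{k\in J}1/x_k$.
\end{proof}

\subsection{Proof of the theorem}

Let $F'\in E_\epsilon(F)$. The proof has three steps.

\medskip\noindent\textbf{Step 1.}
We show that \eqref{eq:noise} implies $|x_k'-x_k|<r_k$ for all $k$. Let $f_k$ be
the minimizer for $K_k^-$ in \eqref{eq:dual}, and put
\[
u_k(x)=f_k(x)\sinc^2\frac{\sigma(x-x_k)}2,\qquad
\chi_k(x)=(1+\sigma|x-x_k|)^{-2}.
\]
Then $u_k\in PW_1$, $u_k(x_l)=\delta_{kl}$, $u_k^2\le CK_k^-\chi_k^2$ and
$\sum_k\chi_k\le CN/\sigma$. For $c\in\mathbb C^d$ and $u=\sum_kc_ku_k$, the
Cauchy--Schwarz inequality gives
\[
|u|^2\le\frac{CN}\sigma\sum_k|c_k|^2K_k^-\chi_k .
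\]
Let $y\in\mathbb C$ satisfy $|y-x_k|\ge r_k$ for all $k$. From
$|x-y|\le(\sigma^{-1}+|x_k-y|)(1+\sigma|x-x_k|)$ we obtain
$\|(x-y)\chi_k\|_2\le C\sigma^{-3/2}|x_k-y|/r_k$. Therefore, by \eqref{eq:noise},
\begin{equation}\label{eq:form}
\sqrt2\,\epsilon\|(x-y)u^2\|_2
\le\sum_k\frac{C\epsilon NK_k^-}{\sigma^{5/2}r_k}|x_k-y|\,|c_k|^2
\le\frac12\sum_k|a_k|\,|x_k-y|\,|c_k|^2 .
\end{equation}

For $0\le t\le1$ consider the matrix pencil
\[
M_t(y)=\Big(\int(x-y)u_k(x)u_l(x)\,d\big(F+t(F'-F)\big)(x)\Big)_{k,l}.
\]
We have $M_0(y)=\diag(a_k(x_k-y))$. Given $c\ne0$, choose $\tilde c$ with
$|\tilde c_k|=|c_k|$ and $\tilde c_kc_ka_k(x_k-y)\ge0$, and let
$\tilde u=\sum_k\tilde c_ku_k$. By \eqref{eq:test}, \eqref{eq:form} and
$2|u\tilde u|\le|u|^2+|\tilde u|^2$,
\[
|\tilde c^{\top}M_t(y)c|\ge\frac12\sum_k|a_k|\,|x_k-y|\,|c_k|^2>0 .
\]
The closed discs $|y-x_k|\le r_k$ are disjoint, so the polynomial $\det M_t$ has
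no zero on their boundaries. By the argument principle $\det M_1$, like
$\det M_0$, has exactly one zero in each disc. On the other hand, with
$V=(u_k(x_l'))_{k,l}$,
\[
\det M_1(y)=(\det V)^2\prod_la_l'(x_l'-y).
\]
Thus each disc contains exactly one node of $F'$. Since the nodes are ordered,
$|x_k'-x_k|<r_k$.

\medskip\noindent\textbf{Step 2.}
We prove the inequalities in (b), assuming only that $|x_k'-x_k|\le r_k$ for all
$k$. Translate so that $x_j=0$, and write $t=x_j'$. For complex $y$ with
$|y|\le1/(8N)$ define
\[
G_y(z)=\big(f_j^2\,R_{\bx,\bx-y}\,R_{\bx,\bx'-y}\,\psi\big)(z-y),
\]
where $\bx-y=(x_k-y)_{k\ne j}$. The zeros of $f_j^2$ cancel the poles, so $G_y$
is entire and of type at most $2\pi$. It vanishes at $x_k$ and $x_k'$ for every
$k\ne j$, and
\[
G_y(y)=\varphi(y):=\prod_{k\in J}\frac{(x_k-y)(x_k'-y)}{x_k^2}.
\]
Lemma \ref{lem:move} gives $|G_y(z)|\le D(1+|z|)^{-2}$ on $\Im z=1$, with
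$D=\sigma^{-C}K_j^-$. For such $z$ the function $G_y(z)$ is holomorphic in $y$.
Cauchy's estimate gives $|\partial_yG_y(z)|\le16ND(1+|z|)^{-2}$ for
$|y|\le1/(16N)$.

Now let $y$ be real and between $0$ and $t$. By Lemma \ref{lem:near},
$\frac12\le\varphi(y)\le2$ and $|\varphi'(y)/\varphi(y)|\le2|b_j|+2r/\gamma_j$.
Thus $H_y=G_y/\varphi(y)$ satisfies $H_y(y)=1$ and, on $\Im z=1$,
\[
|H_y(z)|\le\frac{2D}{(1+|z|)^2},\qquad
|\partial_yH_y(z)|\le\frac{CD\,(N+|b_j|+r/\gamma_j)}{(1+|z|)^2}.
\]
For $g=(z-t)H_0$ we have $\int g\,d(F'-F)=a_jt$ and $\|g\|_2\le CD$. So
\eqref{eq:test} gives the node bound. For the amplitude take
\[
g=H_0+z\,\frac{H_t-H_0}t,
\]
or $g=H_0$ if $t=0$. Then $g(0)=g(t)=1$, and $g$ vanishes at all other nodes of
both signals. Hence $\int g\,d(F'-F)=a_j'-a_j$. Since
$\|g\|_2\le CD(N+|b_j|+r/\gamma_j)$, \eqref{eq:test} gives the amplitude bound.

\medskip\noindent\textbf{Step 3.}
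Under \eqref{eq:noise}, Steps 1 and 2 give
$|a_j'-a_j|\le\sigma^{-C}\epsilon K_j^-\cdot4N/\gamma_j$. This is at most
$|a_j|/3$ if the exponent in \eqref{eq:noise} is large enough, which proves (a).
\qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\subsection{Auxiliary lemmas}

We keep the normalization $\Omega=1$, $x_j=0$.

\begin{lem}\label{lem:root}
Let $g\in B_{2+\sigma}$ be real, with a zero of order at least two at each $x_k$,
$k\ne j$. Then
\[
|g(0)|\,K_j^+\le C\sigma^{-3}\|g\|_\infty .
\]
\end{lem}

\begin{proof}
We may assume that $g(0)=1$. We first remove the sign changes of $g$. Let
$W=\{t\in\R:g(t)<0\}$, which avoids a neighbourhood of $0$, and put
\[
Q(z)=\exp\int_W\Big(\frac1{t-z}-\frac1t\Big)dt,\qquad z\notin\R .
\]
A component $(\alpha,\alpha')$ of $W$ contributes the factor
$(1-z/\alpha')/(1-z/\alpha)$, where $z/\infty=0$. Only finitely many components
meet a bounded interval, and the factors cancel at a common endpoint of two
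components. So $Q$ extends to a real meromorphic function with $Q(0)=1$. Its
zeros and poles are simple, and together they are exactly the points where $g$
changes sign. Consequently both $gQ$ and $g/Q$ are entire, nonnegative on $\R$
and equal to $1$ at $0$. Both vanish at $x_k$ for $k\ne j$, because $g$ vanishes
there to order at least two.

We claim that
\begin{equation}\label{eq:pick}
\big|\log|Q(z)|-\log|Q(i)|\big|\le\log\frac{(1+|z|)^2}{\Im z},\qquad\Im z>0 .
\end{equation}
This is clear if $W$ is empty. Otherwise
$\arg Q(z)=\int_W\Im z\,|t-z|^{-2}dt\in(0,\pi)$, so $Q$ maps the upper half-plane
into itself. The function $\log|w|$ is $1$-Lipschitz for the hyperbolic metric
$|dw|/\Im w$. By the Schwarz--Pick lemma, the left side of \eqref{eq:pick} is at
most the hyperbolic distance from $z$ to $i$. That distance is
$\log\frac{(|z+i|+|z-i|)^2}{4\Im z}$, and the claim follows.

Put $G=gQ$ if $|Q(i)|\le1$, and $G=g/Q$ otherwise. By \eqref{eq:pick} and
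symmetry,
\[
|G(z)|\le\|g\|_\infty\,e^{\pi(2+\sigma)|\Im z|}\,\frac{(1+|z|)^2}{|\Im z|}.
\]
The function $\log|G|$ is subharmonic, and the mean of $\log(1/|\Im z|)$ over any
circle of radius $1$ is at most $\log2$. Hence
$|G(z)|\le C\|g\|_\infty(1+|z|)^2e^{\pi(2+\sigma)|\Im z|}$ in the whole plane.

The function $G(z)\sinc^4(\sigma z/4)$ has type at most $2\pi(1+\sigma)$, is
nonnegative on $\R$, and has integral at most $C\sigma^{-3}\|g\|_\infty$. Write
it as $|f|^2$ with $f\in PW_{1+\sigma}$. Then $|f(0)|=1$ and $f(x_k)=0$ for
$k\ne j$, and \eqref{eq:dual} gives the result.
\end{proof}

\begin{lem}\label{lem:root2}
Let $F'\in\mathcal B_r(F)$ and $v_k=x_k'-x_j'$. Let $h$ be a real entire function
of type at most $2\pi$, with a zero of order at least two at each $v_k$,
$k\ne j$. If $|h(z)|\le D(1+|z|)$ on $\Im z=1$, then
$|h(0)|\,K_j^+\le\sigma^{-C}D$.
\end{lem}

\begin{proof}
The function $g=hR_{\mathbf v,\bx}^2\psi$ is real and entire, with zeros of order
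at least two at $x_k$, $k\ne j$. By Lemma \ref{lem:move} it lies in
$PW_{2+\sigma}$, and $\|g\|_\infty\le\sigma^{-C}D$. By Lemma \ref{lem:near},
$|g(0)|\ge\frac12|h(0)|$. Apply Lemma \ref{lem:root}.
\end{proof}

\subsection{Proof of the theorem}

We first treat the linearized problem at every point of the box, and then
integrate in the noise level.

\medskip\noindent\textbf{Step 1.}
Let $F'\in\mathcal B_r(F)\cap\mathcal P_d^+$. For a real tangent vector
$(\dot\ba,\dot\bx)$, the derivative of the data at $F'$ is
\[
\mathcal D(\dot\ba,\dot\bx)(s)
=\sum_k(\dot a_k-2\pi is\,a_k'\dot x_k)e^{-2\pi isx_k'},\qquad|s|\le1 .
\]
The map $\mathcal D:\R^{2d}\to C([-1,1];\mathbb C)$ is injective. Let $\Lambda_x$
and $\Lambda_a$ be the maxima of $a_j'\dot x_j$ and $\dot a_j$ under the
constraint $\max_{|s|\le1}|\mathcal D(\dot\ba,\dot\bx)(s)|\le1$. We claim that
\begin{equation}\label{eq:linear}
\Lambda_x\ge\sigma^CK_j^+,\qquad
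\Lambda_a\ge\sigma^CK_j^+\max\Big\{1,\frac{|b_j|-r/\gamma_j}N\Big\}.
\end{equation}

Let $\ell$ be either of the two functionals and $\Lambda$ its maximum. By the
Hahn--Banach and Riesz theorems, $\ell=\Re\int\mathcal D(\cdot)\,d\mu$ for a
complex measure $\mu$ on $[-1,1]$ of total variation $\Lambda$. Define
\[
g(x)=\Re\int e^{-2\pi is(x+x_j')}\,d\mu(s),\qquad x\in\R .
\]
It extends to a real function in $B_2$ with $\|g\|_\infty\le\Lambda$. With
$v_k=x_k'-x_j'$ we have
\[
\ell(\dot\ba,\dot\bx)=\sum_k\big(\dot a_k\,g(v_k)+a_k'\dot x_k\,g'(v_k)\big).
\]
In both cases $g$ vanishes to order at least two at $v_k$ for $k\ne j$.

For the node functional, $g(0)=0$ and $g'(0)=1$. Lemma \ref{lem:root2} with
$h=g/z$ gives the first bound in \eqref{eq:linear}.

For the amplitude functional, $g(0)=1$ and $g'(0)=0$. The choice $h=g$ gives
$\Lambda_a\ge\sigma^CK_j^+$. Next take
\[
h(z)=g'(z)-2g(z)\bigg(\sum_{k\in J}\frac1{z-v_k}
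+\sum_{k\in J'}\Big(\frac1{z-v_k}+\frac1{v_k}\Big)\bigg).
\]
If $g=(z-v_k)^2g_k$, then $g'-2g/(z-v_k)=(z-v_k)^2g_k'$. So $h$ is entire and
still vanishes to order at least two at each $v_k$, $k\ne j$. Bernstein's
inequality and \eqref{eq:sum} give $|h(z)|\le CN\Lambda_a\log(2+|z|)$ on
$\Im z=1$. Moreover $h(0)=2\sum_{k\in J}1/v_k$, so
$|h(0)|\ge2(|b_j|-r/\gamma_j)$ by Lemma \ref{lem:near}. Lemma \ref{lem:root2}
completes the proof of \eqref{eq:linear}.

\medskip\noindent\textbf{Step 2.}
Let $P(F')$ denote either $x_j'$ or $a_j'$. By Step 1 and $a_j'\le\frac43a_j$, at
every point of $\mathcal B_r(F)\cap\mathcal P_d^+$ there is a tangent vector
$\xi$ with $\max_{|s|\le1}|\mathcal D\xi|\le1$ along which $P$ increases at rate
at least $\Lambda_0$. Here $\epsilon\Lambda_0$ is the lower bound asserted in the
theorem.

For $0\le e\le\epsilon$, the set $E_e^+(F)$ is a nonempty closed subset of the
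compact set $\mathcal B_r(F)\cap\mathcal P_d^+$. Hence
\[
\phi(e)=\max\{P(F'):F'\in E_e^+(F)\}
\]
is well defined and nondecreasing. Let $e<\epsilon$, let $F'$ attain $\phi(e)$,
and let $\xi$ be the tangent vector at $F'$ described above. For small $t>0$, the
signal with parameters $(\ba',\bx')+t\xi$ is positive and belongs to
$E^+_{e+t+O(t^2)}(F)$. So the lower right derivative of $\phi$ at $e$ is at least
$\Lambda_0$. A nondecreasing function increases by at least the integral of its
derivative, and thus $\phi(\epsilon)-\phi(0)\ge\epsilon\Lambda_0$. Both
$\phi(\epsilon)$ and $\phi(0)$ are values of $P$ on $E_\epsilon^+(F)$, which
proves the theorem. \qed

\section{Proof of Proposition \ref{prop:K}}\label{sec:K}

\subsection{Auxiliary lemmas}

The first lemma deals with separated nodes. It is in the spirit of Haraux's
method of adding one point to a separated set \cite{Har}.

\begin{lem}\label{lem:sep}
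Let $X\subset\R\setminus\{0\}$ be finite and $L$-separated, let $\beta L>1$, and
let $\alpha>0$. There is $f\in B_{\beta+\alpha}$ with $f(0)=1$, $f=0$ on $X$, and
\[
\|f\|_\infty\le1+\frac1{\pi\alpha}\Big(1-\frac1{\beta L}\Big)^{-1/2}
\Big(\sum_{y\in X}y^{-2}\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
The Montgomery--Vaughan inequality \cite{MV} states that
$|\sum_{k\ne l}c_k\bar c_l/(y_k-y_l)|\le\frac\pi L\sum_k|c_k|^2$ for
$L$-separated points. Writing the sine as a difference of exponentials, we see
that the matrix $S_\beta$ of $X$ has all eigenvalues at least $1-1/(\beta L)$. So
the function $w\in PW_\beta$ of least norm with $w(y)=1/y$ on $X$ satisfies
\[
\|w\|_\infty^2\le\beta\|w\|_2^2\le\Big(1-\frac1{\beta L}\Big)^{-1}
\sum_{y\in X}y^{-2}.
\]
Take $f(z)=(1-zw(z))\sinc(\alpha z)$.
\end{proof}

The second lemma deals with a cluster of arbitrary shape. We use Boole's theorem
\cite{Boole}: a real rational function $Z$ that maps the upper half-plane into
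itself, with $Z(z)=z+O(1)$ at infinity, preserves Lebesgue measure on $\R$. Step
2 below is a variant of the Stein--Weiss computation of the distribution of the
Hilbert transform of an indicator function \cite{SW}.

\begin{lem}\label{lem:cot}
Let $0<\theta<1$, and let the points $0,y_1,\dots,y_n$ be $1$-separated. There is
an entire function $f$ with $f(0)=1$, $f(y_k)=0$ for all $k$, and
\begin{equation}\label{eq:cotbound}
|f(z)|\le C\cot^n\Big(\frac{\pi\theta}4\Big)(1+\theta|z|)^C
e^{\pi\theta|\Im z|},\qquad z\in\mathbb C .
\end{equation}
\end{lem}

\begin{proof}
For $n=0$ take $f=1$. Otherwise put $I_k=[y_k-\frac12,y_k+\frac12]$,
$I=\bigcup_kI_k$, $\mathsf c=\cos\frac{\pi\theta}2$ and
$\mathsf s=\sin\frac{\pi\theta}2$.

\medskip\noindent\textbf{Step 1.}
We construct a density of zeros. The function $\omega(z)=\int_I\frac{dt}{z-t}$
maps the upper half-plane into the strip $\Sigma=\{-\pi<\Im w<0\}$. The map
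$w\mapsto\cosh(w/2)$ is conformal from $\Sigma$ onto
$\{\Re\zeta>0\}\setminus[1,\infty)$, and multiplication by $\mathsf c$ maps this
domain into itself. So
\[
\cosh\frac{\Phi(z)}2=\mathsf c\,\cosh\frac{\omega(z)}2
\]
defines a holomorphic map $\Phi$ from the upper half-plane to $\Sigma$, and
$\Re\Phi$ has the sign of $\Re\omega$. It is continuous up to $\R$, apart from
logarithmic singularities at the boundary points of $I$. Put $\rho=-\Im\Phi/\pi$
on $\R$. The boundary values are as follows.
\begin{itemize}
\item In the interior of $I$ we have $\Im\omega=-\pi$. There $\rho=1$ and
$\sinh(\Re\Phi/2)=\mathsf c\sinh(\Re\omega/2)$.
\item Outside $I$, $\omega$ is real. Where $\mathsf c\cosh(\omega/2)\ge1$, $\Phi$
is real and $\rho=0$. Elsewhere $\Re\Phi=0$ and
$\rho=\frac2\pi\arccos(\mathsf c\cosh(\omega/2))\le\theta$.
\end{itemize}
For large $|z|$ we have $\omega=O(1/z)$, and so
$\Phi=-2i\arccos(\mathsf c\cosh(\omega/2))=-i\pi\theta+O(z^{-2})$. Thus
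$\Phi+i\pi\theta$ belongs to the Hardy space $H^2$, and its imaginary part on
$\R$ identifies it as $\int\frac{\rho(t)-\theta}{z-t}dt$. Using
$\int_0^\infty\log|1-z^2/t^2|\,dt=\pi\Im z$, we obtain
\begin{equation}\label{eq:potential}
u(z):=\Re\int_0^z\Phi(\zeta)\,d\zeta
=\lim_{T\to\infty}\int_{-T}^T\log|1-z/t|\,\rho(t)\,dt .
\end{equation}
The function $u(z)-\pi\theta\Im z$ is bounded and harmonic in the upper
half-plane, and continuous up to $\R$.

\medskip\noindent\textbf{Step 2.}
We bound $u$. Since $e^\omega$ is a real rational function and
$\omega=n/z+O(z^{-2})$, the function $Z=\frac n2\coth(\omega/2)$ satisfies the
hypotheses of Boole's theorem. On $I$ it equals $\frac n2\tanh(\Re\omega/2)$. By
the boundary values above, for $v>0$ the set $\{x\in\R:\Re\Phi(x)>2v\}$ coincides,
up to finitely many points, with the set where
\[
\frac n2\,\frac{\sinh v}{\sqrt{\cosh^2v-\mathsf s^2}}<Z(x)<
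\frac n2\,\frac{\cosh v}{\sqrt{\sinh^2v+\mathsf s^2}}.
\]
Its measure is the length of this interval. Integrating in $v$ gives
\[
\int_\R(\Re\Phi)_+\,dx
=n\Big[\operatorname{arsinh}\frac{\sinh v}{\mathsf s}
-\operatorname{arcosh}\frac{\cosh v}{\mathsf s}\Big]_{v=0}^{\infty}
=n\operatorname{arcosh}\frac1{\mathsf s}=n\log\cot\frac{\pi\theta}4 .
\]
The negative part of $\Re\Phi$ has the same integral, by the same computation
with the reflected interval. Since $u(x)=\int_0^x\Re\Phi$ on $\R$, the maximum
principle gives
\begin{equation}\label{eq:ubound}
u(z)\le n\log\cot\frac{\pi\theta}4+\pi\theta\Im z,\qquad\Im z\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 3.}
We replace the density by zeros. Let
$\nu(t)=\int_0^t\rho\,\mathbf 1_{\R\setminus I}$. Then $|\nu(t)|\le\theta|t|$,
and $\nu(t)-\theta t$ is bounded. For each integer $l\ne0$ let $t_l$ be the point
nearest to $0$ with $\nu(t_l)=l$. The sequence $t_l-l/\theta$ is bounded, so
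\[
f(z)=\prod_{k=1}^n\Big(1-\frac z{y_k}\Big)\cdot
\lim_{T\to\infty}\prod_{|t_l|\le T}\Big(1-\frac z{t_l}\Big)
\]
is a real entire function of finite order with the required values.

Let $\Im z\ge1/\theta$. Concavity gives $\log|y_k|\ge\int_{I_k}\log|t|\,dt$. The
midpoint rule gives
\[
\log|z-y_k|\le\int_{I_k}\log|z-t|\,dt+\frac1{24}\max_{t\in I_k}|z-t|^{-2}.
\]
The $y_k$ are $1$-separated and $\Im z\ge1$, so the last terms sum to at most
$C$. Hence
\[
\sum_k\log|1-z/y_k|\le\int_I\log|1-z/t|\,dt+C .
\]
The signed counting function of the $t_l$ differs from $\nu(t)$ by at most
$\min\{1,\theta|t|\}$. Integration by parts, with symmetric limits at infinity,
gives
\[
\Big|\sum_l\log\Big|1-\frac z{t_l}\Big|-\int\log\Big|1-\frac zt\Big|\,d\nu(t)\Big|
\le\int_\R\frac{\min\{1,\theta|t|\}\,|z|}{|t|\,|t-z|}\,dt
\le C\log(2+\theta|z|).
\]
The last constant is absolute, as one sees by substituting $t'=\theta t$.
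Together with \eqref{eq:potential} and \eqref{eq:ubound}, these estimates prove
\eqref{eq:cotbound} for $\Im z\ge1/\theta$, and by symmetry for
$\Im z\le-1/\theta$. In the remaining strip, apply the Phragm\'en--Lindel\"of
principle to $f(z)/(\theta z+2i)^{q'}$, where $q'$ is a large absolute integer.
\end{proof}

\subsection{Proof of the proposition}

We take $\Omega=1$, and in (b) and (c) we translate so that $x_j=0$.

\medskip\noindent\textbf{(a)}
Every exponential sum $P$ with $d$ real frequencies satisfies
$\max_{[0,1]}|P|\le\frac{\pi d}2\|P\|_{L^2[0,1]}$; see \cite[Theorem 2.3]{Erd}.
By scaling, $\mathcal I(\beta)=\int_{-\beta/2}^{\beta/2}|P|^2$ satisfies
\[
0\le\beta\,\mathcal I'(\beta)\le\frac{\pi^2d^2}4\,\mathcal I(\beta).
\]
So $\mathcal I$ changes by at most an absolute factor on $[1-d^{-2},1+d^{-2}]$.
Now use the second formula in \eqref{eq:dual}.

\medskip\noindent\textbf{(b)}
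Let $f$ be the minimizer for $K_j^\pm$. By Bernstein's inequality, dividing a
function in $B_2$ by $z-x_k$, where $x_k$ is one of its real zeros, gives a
function in $B_2$ and multiplies the supremum norm by at most $2\pi$. Do this for
the at most $2p$ nodes with $0<|x_k|\le1$, and evaluate at $0$. This gives
$\Pi_j\le(2\pi)^{4p}K_j^\pm$.

For the converse put $\sigma_0=\frac14(1-1/\lambda)$. Split the nodes other than
$0$ into $p$ sets according to their index modulo $p$. Each set $X$ is
$\lambda p$-separated. Apply Lemma \ref{lem:sep} to it with
$\beta=(1/\lambda+\sigma_0)/p$ and $\alpha=\sigma_0/p$. The resulting function
has supremum norm at most $A(p,\lambda)\max\{1,1/\operatorname{dist}(0,X)\}$. The
product of these $p$ functions and $\sinc(\sigma_0z)$ lies in $PW_{1-\sigma_0}$,
takes the values $\delta_{jk}$ at the nodes, and has $L^2$ norm at most
$A'(p,\lambda)\Pi_j^{1/2}$. Now use \eqref{eq:dual}.

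\medskip\noindent\textbf{(c)}
The interval $(-L/2,L/2)$ contains $n\le p-1$ nodes other than $0$. Apply Lemma
\ref{lem:cot} to these nodes divided by $\Delta$, with
$\theta=(1-3\sigma)\Delta$. The function $f_0(z)=f(z/\Delta)\psi(z)$ equals $1$
at $0$ and vanishes at these nodes. It lies in $PW_{1-2\sigma}$, and
$\|f_0\|_2\le p^C\,\Xi^n$ by \eqref{eq:cot}.

Split the nodes outside the interval according to their index modulo $p$. Each
set $X$ is $L$-separated and at distance at least $L/2$ from $0$, so
$\sum_{y\in X}y^{-2}\le C/L^2$. Apply Lemma \ref{lem:sep} with $\beta=2/L$ and
$\alpha=\sigma/(2p)$. Each of the $p$ resulting functions has supremum norm at
most $1+Cp^2/L\le1+C/p$. Their product is therefore bounded by an absolute
constant. It lies in $B_\sigma$, because $L\ge8p^3\ge16p^2$ implies
$2p/L+\sigma/2\le\sigma$. Multiplying it by $f_0$ and using \eqref{eq:dual} gives
$K_j^-\le p^C\,\Xi^{2n}$. Both assertions follow, since $\Xi\ge1$, and $n=0$ in
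the second case.

\medskip\noindent\textbf{(d)}
Put the midpoint of the progression at $0$, and let $\theta=\beta\Delta'$. With
$T_{p-1}$ the Chebyshev polynomial,
\[
P(s)=T_{p-1}\Big(\frac{\sin(\pi\Delta's)}{\sin(\pi\theta/2)}\Big)
=\sum_kc_ke^{2\pi isx_k},
\]
where the sum runs over the progression. We have $|P|\le1$ on
$[-\beta/2,\beta/2]$, and $P$ has a real zero $s_0$. A constant term cancels in
the difference of two values of $P$, so
\[
\frac12\cot^{p-1}\frac{\pi\theta}4
\le T_{p-1}\Big(\frac1{\sin(\pi\theta/2)}\Big)
=P\Big(\frac1{2\Delta'}\Big)-P(s_0)\le2\sum_{x_k\ne0}|c_k| .
\]
Hence $|c_j|\ge(4p)^{-1}\cot^{p-1}(\pi\theta/4)$ for some $x_j\ne0$. The second
formula in \eqref{eq:dual} completes the proof. \qed

\end{document}
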